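# How Much Does Adaptivity Save?

Claude

*Autonomous unpublished manuscript*

## Tight Adaptivity Gaps for Evaluating Read-Once Formulas

**Abstract.** A classifier that pays for each feature can choose features adaptively, or it can read them in a fixed order until the label is certain. The adaptivity gap is the ratio between the optimal expected costs of the two methods. For read-once AND/OR formulas on $n$ independent bits with unit costs, the order of this gap has been open. Hellerstein, Kletenik, Liu and Witter (2022) proved a polynomial lower bound for biased bits, but for uniform bits their bounds leave it between $\Omega(\log n)$ and $n$. We determine it up to a constant factor.

*(1) Lower bound.* Under the uniform distribution, an explicit read-once formula has gap $\Omega(n/\log^2 n)$.

*(2) Matching upper bound.* Under every product distribution, every read-once formula has gap $O(n/\log^2 n)$. This follows from a structural theorem. If a read-once formula can be evaluated with $A$ adaptive tests in expectation, then a random set of $2tn+(e/t)^{O(1/\sqrt\lambda)}+O(1)$ variables in expectation, chosen in advance, determines its value except with probability $2\lambda A$.

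*(3) Neighboring classes.* Monotone DNF formulas of polynomial size have gap $\Theta(n/\log n)$, the largest order possible for any Boolean function. Read-once DNF formulas have gap at most $2\sqrt n$ under every product distribution, which matches the known lower bound.

## 1 Introduction

In many prediction problems the rule is known and its inputs are expensive to obtain. A diagnosis needs laboratory tests, and a database filter needs calls to slow predicates. *Stochastic Boolean function evaluation* is the standard model of this situation (Kaplan et al., 2005; Greiner et al., 2006; Deshpande et al., 2016). The inputs of a known function are independent random bits, and we test them one at a time until they force the output.

An adaptive strategy is a decision tree, which may be exponentially large. A non-adaptive strategy is an ordering of the variables. For symmetric functions and linear threshold functions, an ordering loses only a constant factor (Ghuge et al., 2022). For read-once formulas, also studied as AND/OR trees and series-parallel systems, the size of the loss has not been known.

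We show that with unit costs the worst-case loss is $\Theta(n/\log^2 n)$. The lower bound hides a random path in a tree. An adaptive strategy follows the path, while a fixed order must cover most of the places where it could end.

The upper bound is the harder direction. Optimal adaptive strategies may switch between unfinished subformulas, so they do not decompose along the formula. We instead charge a price for each test, allow the strategy to quit, and bound its net gain gate by gate. By tracking two prices at once, we turn a fixed set that competes with adaptive strategies at one price into a fixed set that competes at a lower price.

**Contributions.**

1. **Lower bound (Theorem 3.1).** The gap for read-once formulas is $\Omega(n/\log^2 n)$ under the uniform distribution.
2. **Matching upper bound (Theorems 3.2 and 3.3).** The gap is $O(n/\log^2 n)$ under all product distributions, with no restriction on depth or balance.
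3. **Neighboring classes (Theorem 3.5, Proposition 3.6).** We also determine the gaps for monotone DNF and read-once DNF. In particular, monotonicity alone does not give the second logarithm.

**Relation to prior work.** The closest work is Hellerstein et al. (2022). With unit costs and uniform bits, they prove gaps of $\Theta(\log n)$ for read-once DNF and $\Omega(n/\log n)$ for non-monotone DNF. With biased bits, they prove $\Omega(\sqrt n)$ for read-once DNF and $\Omega(\epsilon^3 n^{1-2\epsilon/\log 2})$ for read-once formulas, for each fixed $\epsilon>0$. Their results leave open the uniform case for read-once formulas, and whether monotone DNF can match general DNF. Ünlüyurt (2025) surveys these bounds.

Their read-once formula encodes percolation on a binary tree. Our lower bound uses the same tree at the critical probability, with a conjunction added at each leaf. It also improves their bound for biased bits: even if $\epsilon$ is allowed to depend on $n$, their expression is $O(n/\log^3 n)$. The only earlier upper bound we know for general read-once formulas is the generic bound $n$ (Kaplan et al., 2005).

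## 2 Setup

The input $z\in\{0,1\}^n$ has independent coordinates with $0<\Pr[z_i=1]<1$. Each test reveals one coordinate and costs $1$.

**Definition 2.1 (Certification).** A set $J$ of variables *determines* $f$ at $z$ if $f$ is constant on the inputs that agree with $z$ on $J$. It *certifies* $f$ at $z$ if that constant is $1$.

**Definition 2.2 (Adaptivity gap).** Let $f$ be nonconstant.

- $A(f)$ is the least expected number of tests made by a decision tree that computes $f$.
- $N(f)$ is the minimum, over orderings of the variables, of the expected length of the shortest prefix that determines $f$ at $z$.

The *adaptivity gap* of $f$ is $N(f)/A(f)$.

**Definition 2.3 (Read-once formula).** A read-once formula is a literal, or $g\wedge h$, or $g\vee h$, where $g$ and $h$ are read-once formulas on disjoint sets of variables. We write $|g|$ for the number of variables of $g$ and $q(g)=\Pr[g(z)=1]$.

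**Remark 2.4 (Conventions).** Gates of larger fan-in can be split into binary gates. Read-once formulas are nonconstant, and by De Morgan's laws they are closed under negation. A *random set* always means a set of variables drawn independently of $z$.

## 3 Main Results

### 3.1 The gap for read-once formulas

**Theorem 3.1 (Lower bound).** For every sufficiently large $n$ there is a read-once formula $f$ on at most $n$ variables such that, under the uniform distribution,
$$N(f)\ \ge\ \Omega\!\left(\frac{n}{\log^2 n}\right)A(f).$$

**Theorem 3.2 (Matching upper bound).** There is an absolute constant $C$ such that, for every $n\ge4$, every read-once formula $f$ on at most $n$ variables and every product distribution,
$$N(f)\ \le\ C\,\frac{n}{\log^2 n}\,A(f).$$

### 3.2 Determining sets chosen in advance

**Theorem 3.3 (Determining sets).** There is an absolute constant $C_0$ with the following property. For every read-once formula $f$, every product distribution, every $\lambda>0$ and every $t\in(0,1)$, there is a random set $J$ such that
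$$\mathbb E|J|\le 2t|f|+2(e/t)^{C_0/\sqrt\lambda},\qquad \Pr[J\text{ does not determine }f\text{ at }z]\le 2\lambda A(f).$$

**Remark 3.4 (The square root).** For any Boolean function, the variables in the first $\lfloor 1/\lambda\rfloor$ levels of an optimal decision tree determine it except with probability $\lambda A(f)$, by Markov's inequality. There are at most $2^{1/\lambda}$ of them. Theorem 3.3 replaces the exponent $1/\lambda$ by $1/\sqrt\lambda$, in return for an extra $O(t)$ fraction of the variables. This is the source of the second logarithm in Theorem 3.2.

### 3.3 Neighboring classes

**Theorem 3.5 (Monotone DNF).** Every nonconstant Boolean function on $n\ge2$ variables has gap at most $n/\log_2 n$ under every product distribution. For every sufficiently large $n$, some monotone DNF on $n$ variables with $O(n^2\log n)$ terms has gap $\Omega(n/\log n)$ under the uniform distribution.

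**Proposition 3.6 (Read-once DNF).** Every read-once DNF on $n$ variables has gap at most $2\sqrt n$ under every product distribution.

## 4 Proofs

### 4.1 Critical percolation: proof of Theorem 3.1

Fix $d\ge10$, and put $\ell=\lceil\log_2 d\rceil$ and $r=2^{-\ell}$, so that $1/(2d)<r\le1/d$. Take the complete binary tree of depth $d$. Give each edge its own variable, and each leaf its own *block* of $2\ell$ variables. Call a vertex *live* if every edge on its path from the root has value $1$. Let $f=1$ if some live leaf has an all-ones block.

This function is read-once. A leaf computes the conjunction of its block. An internal vertex computes $(z_e\wedge g)\vee(z_{e'}\wedge g')$, where $e,e'$ lead to children computing $g,g'$. The number of variables is
$$n_d=2^{d+1}-2+2\ell\,2^d\le 4\ell\,2^d .$$

*Adaptive cost.* Test both edges below each live internal vertex. At each live leaf, test its block until a $0$ appears or the block ends. These tests determine $f$. Each level has one live vertex in expectation, and a block takes fewer than two tests in expectation. Hence $A(f)\le 2d+2$.

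*Non-adaptive cost.* Let $J$ be the first $m=\ell2^{d-1}$ variables of any ordering. Fewer than $2^{d-1}$ blocks have more than $\ell$ variables in $J$. Choose $2^{d-1}$ leaves whose blocks have at most $\ell$ variables in $J$. In each chosen block, mark exactly $\ell$ variables, including all those in $J$.

Let $Z$ count the chosen leaves that are live and whose marked variables are all $1$. Then $\mathbb EZ=r/2$. Given that one leaf is live, the expected number of other live leaves is $\sum_{k=1}^d2^{k-1}2^{-k}=d/2$. So $\mathbb EZ^2\le(1+rd/2)\,\mathbb EZ$, and
$$\Pr[Z>0]\ \ge\ \frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ \ge\ \frac1{2/r+d}\ \ge\ \frac1{5d}.$$
A union bound over the leaves gives $\Pr[f=1]\le r^2\le1/d^2$.

Suppose $Z>0$ and $f(z)=0$. Setting the unmarked variables of a counted block to $1$ changes $f$ and changes nothing in $J$. Thus $J$ fails to determine $f$ with probability at least $1/(5d)-1/d^2\ge1/(10d)$. It follows that
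$$N(f)\ge \frac m{10d}\ge\frac{n_d}{80d}.$$
The gap is therefore $\Omega(n_d/d^2)$. Since $d\le\log_2n_d$ and $n_{d+1}=O(n_d)$, taking the largest $d$ with $n_d\le n$ proves the theorem. ∎

### 4.2 Testing at a price

Let $g$ be any Boolean function. Consider a decision tree that may stop before $g$ is determined. Let $\sigma$ be the probability that its tests certify $g$, and let $c$ be its expected number of tests. For a price $\lambda>0$, define
$$V_\lambda(g)=\max\,(\sigma-\lambda c),$$
where the maximum is over all such trees. Write $g|z_i$ for the random function of the remaining variables obtained by revealing $z_i$.

**Lemma 4.1 (Basic properties).**

1. $0\le V_\lambda(g)\le q(g)$, and $V_\lambda(g)$ is nonincreasing in $\lambda$.
2. For every variable, $\mathbb E\,V_\lambda(g|z_i)\le V_\lambda(g)+\lambda$. If $g\equiv1$ then $V_\lambda(g)=1$. Otherwise $V_\lambda(g)=\max\{0,\ \max_i\mathbb E\,V_\lambda(g|z_i)-\lambda\}$.
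3. If $g$ is nonconstant and $V_\lambda(g)>0$, then an optimal tree has $c\ge1$. In particular, $V_\lambda(g)\le q(g)-\lambda$.
4. For every $\eta>0$, $\ 3V_{2\eta}(g)\le1+2V_{3\eta}(g)$.

*Proof.* Part 1 follows from the definition, and part 2 follows by conditioning on the first test. For part 3, a tree with no tests cannot certify a nonconstant function. For part 4, every tree satisfies $3(\sigma-2\eta c)=\sigma+2(\sigma-3\eta c)$. ∎

Fix $\eta>0$ and write
$$X_g=V_{3\eta}(g),\qquad Y_g=V_{2\eta}(g),$$
so that $X_g\le Y_g$. Let $[w]_+=\max(w,0)$.

**Lemma 4.2 (Gate inequalities).** Let $g,h$ be nonconstant functions of disjoint sets of variables, and write $V=V_\lambda$. Then
$$V(g\vee h)\le\Big[1-(1-V(g))(1-V(h))-\lambda\min\{V(g),V(h)\}\Big]_+,\tag{1}$$
$$V(g\wedge h)\le\Big[V(g)V(h)-\lambda\big(1-\max\{V(g),V(h)\}\big)\Big]_+,\tag{2}$$
$$Y_{g\wedge h}\le\Big[Y_gX_h+X_g(Y_h-X_h)-\eta\big(1-\max\{X_g,X_h\}\big)\Big]_+.\tag{3}$$

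*Proof.* In the three cases, let $\Phi(g,h)$ be respectively
$$1-(1-V(g))(1-V(h)),\qquad V(g)V(h),\qquad Y_gX_h+X_g(Y_h-X_h).$$
We define $\Phi$ for constant functions too. It is symmetric in $g$ and $h$, and nonnegative. It equals $1$ whenever the gate's output is identically $1$. For the OR gate this uses disjointness: $g\vee h\equiv1$ forces $g\equiv1$ or $h\equiv1$.

For fixed $h$, $\Phi$ is affine in the values attached to $g$, with nonnegative coefficients. By Lemma 4.1(2), revealing a variable of $g$ increases $\Phi$ in expectation by at most

- $\lambda-\lambda V(h)$ in case (1);
- $\lambda-\lambda(1-V(h))$ in case (2);
- $2\eta X_h+3\eta(Y_h-X_h)\le 2\eta-\eta(1-X_h)$ in case (3).

The last inequality uses $3(Y_h-X_h)\le1-X_h$, which is Lemma 4.1(4). The symmetric bounds hold for a variable of $h$.

Each bound is the price of the test minus a nonnegative slack. Induction on the number of variables, using Lemma 4.1(2), now shows that the value of the gate is at most $\Phi(g,h)$ for every pair $g,h$. For nonconstant $g,h$, apply Lemma 4.1(2) once more and keep the slack of the first test. Taking the smaller of the two possible slacks gives (1)–(3). ∎

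Inequality (3) is the reason for using two prices. Its main term is $Y_gY_h-(Y_g-X_g)(Y_h-X_h)$, which improves on the product in (2). Informally, a strategy cannot afford both sides of a conjunction when each side is only just affordable.

### 4.3 Padded values

The slack in Lemma 4.2 can be tiny, for example at an OR of two unlikely events. We redistribute it by adding a small amount to every positive value. In Sections 4.3 and 4.4, fix
$$0<\kappa\le 1/11,\qquad \eta=4\kappa,\qquad \varepsilon=\sqrt\kappa/16.$$
For a read-once formula $g$, define
$$x_g=X_g+\kappa\,\mathbf 1[X_g>0],\qquad y_g=Y_g+\kappa\,\mathbf 1[Y_g>0],\qquad u_g=y_g-x_g.$$

**Lemma 4.3 (Padded inequalities).** Every read-once formula satisfies $0\le x_g\le y_g\le q(g)$ and $u_g\le1-y_g$. Moreover:

(a) If $f=g\wedge h$, then
$$x_f\le(1-\kappa)x_gx_h,\qquad y_f\le(1-\kappa)(x_gx_h+u_gx_h+x_gu_h).$$

(b) If $f=g\vee h$ and $Y_h=0$, then $x_f\le x_g$ and $y_f\le y_g$.

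(c) If $f=g\vee h$ and $Y_g,Y_h>0$, then
$$1-x_f\ge(1-x_g)(1-x_h),\qquad 1-y_f\ge(1+\kappa)(1-y_g)(1-y_h).$$

*Proof.* The first chain follows from parts 1 and 3 of Lemma 4.1. If $Y_g=0$, then $u_g=0$. Otherwise part 3 gives $1-Y_g\ge8\kappa$, and part 4 gives $2(Y_g-X_g)\le1-Y_g$. Hence
$$u_g\le\tfrac12(1-Y_g)+\kappa\le1-Y_g-3\kappa\le1-y_g .$$

(a) The claim is symmetric, so assume $X_h\ge X_g$. If $X_h=0$, then (2) and (3) give $x_f=y_f=0$. So let $X_h>0$, in which case $u_h=Y_h-X_h$. Padded values are at most $1$, so $X_g\le(1-\kappa)x_g$ and $X_h\le(1-\kappa)x_h$.

If $X_f>0$, then (2) forces $X_g>0$ and gives
$$x_f\le X_gX_h-\kappa(1-X_h)+\kappa=x_gX_h\le(1-\kappa)x_gx_h.$$
If $Y_f>0$, then (3) forces $Y_g>0$ and gives
$$y_f\le Y_gX_h+X_gu_h+\kappa X_h=y_gX_h+X_gu_h\le(1-\kappa)(y_gx_h+x_gu_h).$$
If $X_f=0$ or $Y_f=0$, the corresponding claim is trivial.

(b), (c) Let $V$ denote either $X$ or $Y$, and let $v$ be its padded version. If $V_h=0$, then (1) gives $V_f\le V_g$, and so $v_f\le v_g$. This proves (b). By symmetry it also proves the first claim of (c) when $X_g$ or $X_h$ is zero.

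Now suppose $V_g\ge V_h>0$. Tests that certify $g$ also certify $f$, so $V_f>0$. Then (1) gives
$$1-v_f\ge(1-V_g)(1-V_h)+\kappa V_h-\kappa=(1-v_g)(1-v_h+\kappa)\ge(1+\kappa)(1-v_g)(1-v_h).$$
This proves the rest of (c). ∎

### 4.4 Splitting a target between two children

For $0<\tau\le1/2$, define the *target*
$$T_g(\tau)=(1-\tau)x_g+\tau y_g=x_g+\tau u_g .$$
We will build random sets that certify $g$ with probability at least $T_g(\tau)$. The next two lemmas show that a gate can meet its target when its children meet targets with slightly smaller parameters.

**Lemma 4.4 (Choosing the split).** For all $w_1,w_2\ge0$ there is $\theta\in[\kappa,1-\kappa]$ such that $\alpha=\theta^\varepsilon$ and $\beta=(1-\theta)^\varepsilon$ satisfy
$$(1-\alpha)w_1+(1-\beta)w_2\ \le\ \tfrac12\sqrt{\kappa\alpha\beta w_1w_2}+\tfrac\kappa4(w_1+w_2).\tag{4}$$

*Proof.* If $w_1=w_2=0$, any $\theta$ works. Otherwise, by scaling and symmetry, assume $w_1+w_2=1$ and $w_1\le1/2$. We use $1-\theta^\varepsilon\le\varepsilon\ln(1/\theta)$.

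If $w_1\ge\kappa$, take $\theta=w_1$. Since $\ln(1/\theta)\le4(\theta^{-1/4}-1)$,
$$\theta\ln(1/\theta)\le4\theta^{3/4}(1-\theta^{1/4})\le4\big(\theta(1-\theta)\big)^{3/4}.$$
The same bound holds for $(1-\theta)\ln(1/(1-\theta))$. As $\varepsilon\le1/2$, the left side of (4) is at most
$$8\varepsilon(w_1w_2)^{3/4}\le8\varepsilon(w_1w_2)^{(1+\varepsilon)/2}=\tfrac12\sqrt{\kappa\alpha\beta w_1w_2}.$$

If $w_1<\kappa$, take $\theta=\kappa$. Since $\ln(1/\kappa)\le\kappa^{-1/2}$, the left side is at most
$$\varepsilon\Big(\kappa\ln\frac1\kappa+\ln\frac1{1-\kappa}\Big)\le\varepsilon(\sqrt\kappa+2\kappa)\le\frac{3\kappa}{16}\le\frac\kappa4 .\qquad∎$$

**Lemma 4.5 (Targets pass through gates).** Let $0<\tau\le1/2$. In each case below there is $\theta\in[\kappa,1-\kappa]$ for which $\alpha=\theta^\varepsilon$ and $\beta=(1-\theta)^\varepsilon$ satisfy the stated inequality.

(a) If $f=g\wedge h$, then $\ T_g(\tau\alpha)\,T_h(\tau\beta)\ge T_f(\tau)$.

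(b) If $f=g\vee h$ and $Y_g,Y_h>0$, then $\ \big(1-T_g(\tau\alpha)\big)\big(1-T_h(\tau\beta)\big)\le1-T_f(\tau)$.

*Proof.* In each case we define $w_1,w_2$, take $\theta$ from Lemma 4.4, and write $D$ for the left side of (4).

(a) Put $w_1=u_gx_h$ and $w_2=x_gu_h$. Lemma 4.3(a) gives $T_f(\tau)\le(1-\kappa)\big(x_gx_h+\tau(w_1+w_2)\big)$. Expanding the product and applying the AM–GM inequality,
$$\begin{aligned}
T_g(\tau\alpha)T_h(\tau\beta)-T_f(\tau)&\ge\kappa x_gx_h+\tau^2\alpha\beta u_gu_h+\tau\kappa(w_1+w_2)-\tau D\\
&\ge\tau\Big(2\sqrt{\kappa\alpha\beta w_1w_2}+\kappa(w_1+w_2)-D\Big)\ \ge\ 0.
\end{aligned}$$

(b) Write $\bar y=1-y$, so that $1-T(\tau)=\bar y+(1-\tau)u$. Put $w_1=u_g\bar y_h$ and $w_2=\bar y_gu_h$. Lemma 4.3(c) gives
$$1-T_f(\tau)\ge(1-\tau)(\bar y_g+u_g)(\bar y_h+u_h)+\tau(1+\kappa)\bar y_g\bar y_h .$$
Subtracting $\big(\bar y_g+(1-\tau\alpha)u_g\big)\big(\bar y_h+(1-\tau\beta)u_h\big)$ from the right side leaves exactly
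$$\tau\Big(\kappa\bar y_g\bar y_h+(\alpha+\beta-1-\tau\alpha\beta)\,u_gu_h-D\Big).\tag{5}$$

Since $2\varepsilon\le1$, we have $\alpha^2+\beta^2\ge1$. Thus $(\alpha+\beta-1)(\alpha+\beta+1)\ge2\alpha\beta$, which gives $\alpha+\beta-1\ge\frac23\alpha\beta$. The coefficient of $u_gu_h$ inside the parentheses is therefore at least $\alpha\beta/6$. Also $w_1,w_2\le\bar y_g\bar y_h$, because $u\le\bar y$. So the first two terms inside the parentheses sum to at least
$$\frac\kappa4(w_1+w_2)+\frac\kappa2\bar y_g\bar y_h+\frac{\alpha\beta}6u_gu_h\ \ge\ \frac\kappa4(w_1+w_2)+\sqrt{\frac{\kappa\alpha\beta w_1w_2}3}\ \ge\ D .$$
Hence (5) is nonnegative. ∎

### 4.5 Lowering the price

**Definition 4.6.** A pair $(M,t)$ with $M\ge1$ and $t\ge0$ *suffices at price $\lambda$* if, for every read-once formula $g$ and every product distribution, some random set $J$ of variables of $g$ satisfies
$$\mathbb E|J|\le M+t|g|,\qquad \Pr[J\text{ certifies }g]\ge V_\lambda(g)+\frac\lambda{12}\,\mathbf 1[V_\lambda(g)>0].$$

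**Lemma 4.7 (Price reduction).** Let $0<\lambda<1$, $\kappa=\lambda/11$ and $0<s<1/2$. If $(M,t)$ suffices at price $12\lambda/11$, then
$$\Big(M\kappa^{-1}(2s)^{-16/\sqrt\kappa},\ t+s\Big)$$
suffices at price $\lambda$.

*Proof.* Use the notation of Section 4.3 with this $\kappa$. Then $12\lambda/11=3\eta$ and $3\eta/12=\kappa$. So the hypothesis provides, for each $g$, a random set that certifies $g$ with probability at least $x_g$. Define
$$B(\tau)=\begin{cases}1,&\tau\le s,\\ \kappa^{-1}(\tau/s)^{1/\varepsilon},&\tau>s.\end{cases}$$
For $\tau>s$ and $\kappa\le\theta\le1$,
$$B(\tau\theta^\varepsilon)\le\theta B(\tau).\tag{6}$$
Indeed, equality holds if $\tau\theta^\varepsilon>s$. Otherwise the left side is $1$ and the right side is at least $\theta/\kappa\ge1$.

We prove the following by induction on $|f|$.

> **Claim.** For every read-once $f$ and every $\tau\in(0,1/2]$, some random set $J$ of variables of $f$ certifies $f$ with probability at least $T_f(\tau)$ and has $\mathbb E|J|\le MB(\tau)+(t+s)|f|$.

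*Case 1: $\tau\le s$.* With probability $s$, take all variables of $f$. Otherwise take the set provided by the hypothesis. The expected size is at most $M+(t+s)|f|$. The certification probability is at least $(1-s)x_f+sq(f)\ge T_f(s)\ge T_f(\tau)$.

*Case 2: $\tau>s$ and $f$ is a literal.* Take its variable. The size is $1\le MB(\tau)$, and the certification probability is $q(f)\ge T_f(\tau)$.

*Case 3: $\tau>s$, $f=g\vee h$, and one child, say $h$, has $Y_h=0$.* Take the inductively constructed set for $(g,\tau)$. Lemma 4.3(b) gives $T_g(\tau)\ge T_f(\tau)$.

*Case 4: $\tau>s$ and $f$ is any other gate, with children $g,h$.* Take $\theta,\alpha,\beta$ from Lemma 4.5. Let $J$ be the union of independent sets for $(g,\tau\alpha)$ and $(h,\tau\beta)$. The children have disjoint variables, so their certification events are independent. Lemma 4.5 then shows that $J$ certifies $f$ with probability at least $T_f(\tau)$. By (6),
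$$\mathbb E|J|\le M\theta B(\tau)+M(1-\theta)B(\tau)+(t+s)(|g|+|h|).$$

This proves the claim. At $\tau=1/2$ it gives the size bound in the lemma, and it remains to check the certification probability.

There is nothing to check if $V_\lambda(f)=0$. Otherwise take an optimal tree at price $\lambda=11\kappa$, with parameters $\sigma$ and $c\ge1$. Using the same tree at prices $3\eta=12\kappa$ and $2\eta=8\kappa$ gives
$$T_f(1/2)\ge\frac{X_f+Y_f}2\ge\sigma-10\kappa c=V_\lambda(f)+\kappa c\ge V_\lambda(f)+\frac\lambda{12}.\qquad∎$$

### 4.6 Proofs of Theorems 3.3 and 3.2

*Proof of Theorem 3.3.* Put
$$\lambda_i=(12/11)^i\lambda,\qquad \kappa_i=\lambda_i/11,\qquad s_i=t2^{-i-1}.$$
Let $R\ge0$ be the least index with $\lambda_R\ge1$. By Lemma 4.1(3), every read-once formula has value $0$ at price $\lambda_R$. So $(1,0)$ suffices at that price.

Apply Lemma 4.7 with $\lambda_i$ and $s_i$, for $i=R-1,\dots,0$. Since $\sum_i s_i\le t$, some pair $(M,t)$ suffices at price $\lambda$, with
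$$\begin{aligned}
\ln M&=\sum_{i<R}\Big(\ln\frac1{\kappa_i}+\frac{16}{\sqrt{\kappa_i}}\ln\frac{2^i}t\Big)\\
&\le\frac{16\sqrt{11}}{\sqrt\lambda}\,\ln\frac et\ \sum_{i\ge0}(1+i)\Big(\frac{11}{12}\Big)^{i/2}=\frac{C_0}{\sqrt\lambda}\ln\frac et .
\end{aligned}$$
Here we used $\ln(1/\kappa_i)\le\kappa_i^{-1/2}$. The series converges, and the last equality defines $C_0$.

A tree that computes $f$ optimally shows that $V_\lambda(f)\ge q(f)-\lambda A(f)$. We therefore have a random set of expected size at most $M+t|f|$ for which
$$\Pr[f(z)=1\text{ and the set does not certify }f]\le\lambda A(f).$$
The formula $\neg f$ is read-once and has the same adaptive cost. Apply the same conclusion to it, and take the union of the two sets. ∎

*Proof of Theorem 3.2.* Let $k=\lfloor\frac12\log_2n\rfloor$. For $1\le j\le k$, independently draw $J_j$ from Theorem 3.3 with
$$t=2^{-j},\qquad \lambda=\Big(\frac{2C_0(j+1)}{\ln n}\Big)^2.$$
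For these parameters $(e/t)^{C_0/\sqrt\lambda}\le\sqrt n\le2^{-j}n$. Hence
$$\mathbb E|J_j|\le4n2^{-j},\qquad \Pr[J_j\text{ does not determine }f]\le\frac{8C_0^2(j+1)^2}{\ln^2n}A(f).$$
Let $J_0$ be the set of all variables. It satisfies the same size bound.

Order the variables by listing $J_k,J_{k-1},\dots,J_0$ and skipping repetitions. A test in the stage for $J_{j-1}$ is made only if $J_j$ does not determine $f$. That event is independent of $J_{j-1}$. The expected cost of this random ordering is therefore at most
$$\mathbb E|J_k|+\sum_{j=1}^k\mathbb E|J_{j-1}|\cdot\Pr[J_j\text{ does not determine }f]\ \le\ 8\sqrt n+\frac{64C_0^2\,n}{\ln^2n}A(f)\sum_{j\ge1}\frac{(j+1)^2}{2^j}.$$
Since $A(f)\ge1$, this is $O(n/\log^2n)\,A(f)$. Some fixed ordering does at least as well as the average. ∎

### 4.7 Proof of Theorem 3.5

*Upper bound.* List the variables of an optimal decision tree level by level, followed by any unused variables. If the tree makes $D$ tests on $z$, this ordering makes at most $\min\{n,2^D-1\}$. That quantity is at most $Dn/\log_2n$. This is immediate for $D\ge\log_2n$, and follows from convexity of $2^D-1$ for smaller $D$. Now take expectations.

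*Construction.* Let $n$ be large, $d=\lceil\log_2n\rceil+5$ and $m=40d$. Take $m$ complete $4$-ary trees, each with $d$ levels of vertices. Label the vertices from the roots down. Each vertex independently receives a uniform variable among those not used by its ancestors.

Let $f$ have one term for each root-to-leaf path, namely the conjunction of its $d$ distinct labels. There are $m4^{d-1}=O(n^2\log n)$ terms.

*Adaptive cost.* Search the forest depth first. Call an examined vertex *open* if its label has not appeared earlier in the search and its variable equals $1$. Explore only the children of open vertices. The search succeeds if it finds an open leaf within $m$ examinations, and this certifies $f$. If it fails, test all remaining variables. There are $m$ roots, so the search cannot run out of vertices early.

Consider the labels and the input as jointly random. Given the history of the search, the next vertex is open with probability at least $\frac12\big(1-\frac m{n-d}\big)\ge0.45$.

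Suppose the search fails after finding $K$ open vertices. All but at most $d$ of them have had all four children examined. So $4(K-d)\le m$, that is, $K\le0.275m$. Comparison with a binomial variable and Hoeffding's inequality bound the failure probability by
$$\exp\big(-2(0.175)^2m\big)\le1/n.$$
By Markov's inequality, with probability at least $1/2$ over the labels, the search fails on at most a $2/n$ fraction of inputs. For such labels, $A(f)\le m+2$ and $\Pr[f=0]\le2/n$.

*Non-adaptive cost.* Fix $J$ with $|J|\le n/9$. Let $Z_i$ count the vertices on level $i$ whose entire path from the root has labels in $J$. Then $Z_1\le m\le6n$.

Condition on the first $i$ levels, and suppose $Z_i\le6n$. Then $Z_{i+1}$ is a sum of at most $24n$ independent indicators, each with mean at most $|J|/(n-d)\le1/8$. A Chernoff bound gives $\Pr[Z_{i+1}>6n]\le e^{-n}$. By a union bound, with probability at least $1-d2^ne^{-n}$, every such $J$ contains at most $6n$ terms.

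For large $n$, some labeling has this property as well as the adaptive guarantee. Fix it. A set $J$ certifies a monotone DNF only if it contains a satisfied term. For $|J|\le n/9$, this has probability at most $6n2^{-d}<1/4$. So $J$ determines $f$ with probability at most $1/4+2/n\le1/2$. Therefore $N(f)\ge\frac12\lfloor n/9\rfloor$, while $A(f)=O(\log n)$. ∎

### 4.8 Proof of Proposition 3.6

We use one known result. For a read-once DNF with independent inputs, some optimal adaptive strategy processes the terms in a fixed order and stops at the first true term. Within each term it tests the literals in a fixed order until the term is determined (Boros and Ünlüyurt, 2000; Greiner et al., 2006).

Let $\rho_j$ be the probability that this strategy reaches term $j$. Let $r_{ji}$ be the conditional probability that it then tests the $i$th literal of that term. We have $r_{j1}=1$ and $A(f)=\sum_j\rho_j\sum_ir_{ji}$.

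The literals with $r_{ji}\ge n^{-1/2}$ form a prefix $P_j$ of term $j$, and $|P_j|\le\sqrt n\sum_ir_{ji}$. Use the ordering that lists $P_1,P_2,\dots$ and then all remaining variables.

If the adaptive run stays inside the prefixes, the ordering costs at most the total size of the prefixes that the run reaches. This contributes at most $\sum_j\rho_j|P_j|\le\sqrt n\,A(f)$ in expectation. The run leaves the prefixes with probability at most $\sum_j\rho_jn^{-1/2}\le A(f)/\sqrt n$, and the ordering then costs at most $n$. The two contributions sum to at most $2\sqrt n\,A(f)$. ∎

## 5 Comparison of Formula Classes

The table gives worst-case gaps with unit costs. HKLW denotes Hellerstein et al. (2022).

| Class | Distribution | Lower bound in HKLW | Tight order | Shown here |
|---|---|---|---|---|
| Read-once DNF | uniform | $\Omega(\log n)$ | $\Theta(\log n)$ (HKLW) | |
| Read-once DNF | product | $\Omega(\sqrt n)$ | $\Theta(\sqrt n)$ | upper bound |
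| Read-once formulas | uniform | $\Omega(\log n)$ | $\Theta(n/\log^2n)$ | both bounds |
| Read-once formulas | product | $\Omega(n^{1-\delta})$, any fixed $\delta>0$ | $\Theta(n/\log^2n)$ | both bounds |
| Monotone DNF | uniform | $\Omega(\log n)$ | $\Theta(n/\log n)$ | both bounds |
| All functions | uniform or product | $\Omega(n/\log n)$ | $\Theta(n/\log n)$ | upper bound |

At depth two, biased bits raise the gap from logarithmic to polynomial. At unrestricted depth, uniform bits already attain the worst case.

## 6 Related Work

**Sequential testing.** Greiner et al. (2006) study optimal strategies for AND/OR trees and show that depth-first strategies can be far from optimal. Happach et al. (2022) compute an $8$-approximation to the best ordering for a read-once formula, in polynomial time for unit costs. By Theorem 3.2, their ordering is within $O(n/\log^2n)$ of the adaptive optimum. By Theorem 3.1, no method that outputs an ordering has a better worst-case order. For $k$-of-$n$ functions with arbitrary costs, the gap is exactly $2$ (Nielsen et al., 2025).

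**Techniques.** Pricing actions and allowing the player to quit is a standard device in bandit theory (Whittle, 1980). The product potentials behind (1) and (2) resemble those in direct product theorems for decision trees (Nisan et al., 1999; Drucker, 2012). The second-moment estimate in Section 4.1 is standard for percolation on trees (Lyons, 1992). To our knowledge, the two-price inequality (3) and the price-reduction argument are new.

**Junta approximation.** Under the uniform distribution, monotone functions with small decision trees are close to juntas (Friedgut, 1998; O'Donnell and Servedio, 2007). Those results give variables that predict the output. Theorem 3.3 requires the variables to force it.

## 7 Discussion

With unit costs, the adaptivity gap of read-once formulas is $\Theta(n/\log^2n)$, both for uniform bits and over all product distributions.

**Why the logarithm is squared.** Each gate in Lemma 4.5 has two sources of slack. One is the price of a test. The other is the interaction term $u_gu_h$. Their geometric mean lets the target parameter fall by a relative amount of order $\sqrt\lambda$ for each halving of the size budget. A budget of $\sqrt n$ allows about $\log n$ halvings, so the argument reaches prices of order $1/\log^2n$. The critical tree shows that this is the correct scale.

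**Limitations and scope.** The upper bounds assume binary tests of equal cost, and Theorem 3.2 also relies on independence. We have not optimized the constants, and $C_0$ is large. The sets in Theorem 3.3 are defined through optimal values $V_\lambda$, which we do not claim to compute efficiently.

**Open problems.**

1. Determine the gap for read-once formulas of each fixed depth greater than two, with unbounded fan-in.
2. Determine the gap for monotone DNF with $O(n)$ terms. The formula in Section 4.1 has one term per leaf, so the answer lies between $\Omega(n/\log^2n)$ and $O(n/\log n)$.
3. Decide whether the $O(n/\log^2n)$ bound survives when each variable may appear twice.
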